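# A Short Proof of the Asymptotic Efficiency of Approximate Bayesian Computation Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation replaces evaluation of a likelihood by comparison of simulated and observed summary statistics. For summaries that obey a central limit theorem, Li and Fearnhead found the limiting distribution of the resulting posterior mean, and showed that importance sampling attains its rate of convergence with a fixed number of simulations. We give short, self-contained proofs of both theorems, for all the kernels, dimensions and bandwidths they cover. When the bandwidth is at most of the order of the noise in the summaries, the limit follows from dominated convergence. Larger bandwidths need one further step, an integration by parts, which shows that the accepted simulations satisfy the normal equations of a least squares problem on average. No density is expanded. At three points the printed hypotheses are weaker than those used in the original proofs, and we show by example that the printed versions do not suffice.

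## 1. Introduction

A model whose likelihood cannot be computed can often still be simulated. Approximate Bayesian computation exploits this by retaining those parameter values whose simulated summary statistic falls near the observed one, $s_{\rm obs}$. Let $f_n(s\mid\theta)$ be the density of a $d$-dimensional summary of $n$ observations, and let $\pi(\theta)$ be a prior density for the $p$-dimensional parameter. For a kernel $K$ and bandwidth $\varepsilon_n$, the method targets

$$
\pi_{\rm ABC}(\theta)\propto\pi(\theta)L_n(\theta),\qquad L_n(\theta)=\int f_n(s_{\rm obs}+\varepsilon_nv\mid\theta)K(v)\,dv. \tag{1}
$$

A function $h(\theta)$ is estimated by its mean under (1), denoted by $h_{\rm ABC}$.

Suppose that the summary is asymptotically normal at rate $a_n$. Theorem 1 of Li & Fearnhead (2018) gives the limiting distribution of $a_n\{h_{\rm ABC}-h(\theta_0)\}$, where $\theta_0$ is the true parameter, whenever $\varepsilon_n=o(a_n^{-3/5})$. Their Theorem 3 adds the Monte Carlo error of an importance sampler. The hard case is $a_n\varepsilon_n\to\infty$. The posterior then has spread $\varepsilon_n$, yet its mean must be located to within $o(a_n^{-1})$, so knowing its limiting shape is not enough. The kernel may also be discontinuous. The original proof expands the normal approximation to $f_n$ to second order and bounds five remainder terms, using a calculus of polynomials with random coefficients. It takes the result on maximum likelihood from Creel & Kristensen (2013), and repeats the expansion for importance sampling.

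Our proof avoids the expansion. Because $K(v)$ is a function of a quadratic form $v^T\Lambda v$, the vector field $\Lambda vK(v)$ is a gradient, whether or not $K$ is continuous. An integration by parts in $\theta$ then shows that the discrepancy between simulated and observed summaries is, on average, almost orthogonal to the tangent space of the model. This supplies the extra precision. Everything else is needed only to first order, and a single dominating function serves for all bandwidths. Beyond elementary analysis and probability, the only result we quote is the extended continuous mapping theorem.

The closest other work is Frazier et al. (2018), who treat the uniform kernel under weaker tail conditions and allow $\varepsilon_n=o(a_n^{-1/2})$. Their Theorem 3 concerns $d=p=1$. Their Theorem 4 concerns $d>p$ with $a_n\varepsilon_n\to\infty$, and the least squares form of the limit in that regime is due to them. Fearnhead (2018), following Wilkinson (2013), explains the case of bounded $a_n\varepsilon_n$ informally through the limiting linear model that we use below. As far as we know, the original argument is the only earlier proof that covers all kernels and regimes.

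Our tools have also been used elsewhere. Localization followed by dominated convergence is the classical route to Bernstein–von Mises theorems. The antiderivative of a radial kernel appears in Stein's lemma for elliptical distributions (Landsman & Nešlehová, 2008) and as the shadow kernel of the mean shift algorithm (Cheng, 1995). Meeds & Welling (2015) and Forneron & Ng (2018) link approximate Bayesian computation to minimum distance estimation by varying $\theta$ with the simulation noise held fixed, as we do when integrating by parts.

## 2. Notation and Set-up

The parameter space is $\mathcal P\subset\mathbb R^p$. We write $S_n$ for a draw from $f_n(\cdot\mid\theta)$, and $s_{\rm obs}$ is a draw from $f_n(\cdot\mid\theta_0)$. Let $\phi$ be the standard normal density on $\mathbb R^d$, and let $\|v\|_\Lambda^2=v^T\Lambda v$. A function has *light tails* if it is $O\{\exp(-c\|x\|^{b})\}$ as $\|x\|\to\infty$, for some $b,c>0$. The notation $x_n=\Theta_p(y_n)$ means that $x_n/y_n$ and $y_n/x_n$ are both $O_p(1)$. The constant $C$ may change from line to line.

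Conditions 1–6 are those of Li & Fearnhead (2018), with the same numbering and with redundant clauses removed. The first three concern the prior, the kernel and the estimand.

**Condition 1.** The set $\mathcal P$ contains an open ball $\mathcal P_0$ centred at $\theta_0$, with $\pi\in C^1(\mathcal P_0)$ and $\pi(\theta_0)>0$.

**Condition 2.** The kernel is $K(v)=\bar K(\|v\|_\Lambda^2)$, with $\Lambda$ positive definite and $\bar K:[0,\infty)\to[0,1]$ nonincreasing. It has a positive integral and light tails.

**Condition 3.** Each coordinate of $h$ lies in $C^1(\mathcal P_0)$, has nonzero gradient at $\theta_0$, and is square integrable under $\pi$.

The other three concern the standardized summary $W_n=a_nA(\theta)^{-1/2}\{S_n-s(\theta)\}$, whose density is $f_{W_n}(w\mid\theta)$. Here $a_n\to\infty$, $s(\theta)\in\mathbb R^d$, and $A(\theta)$ is positive definite.

**Condition 4.** The functions $s$ and $A$ lie in $C^1(\mathcal P_0)$. Outside each neighbourhood of $\theta_0$, $\|s(\theta)-s(\theta_0)\|$ is bounded away from zero. With $A_0=A(\theta_0)$ and the $d\times p$ Jacobian $D_0=Ds(\theta_0)$, the matrix $I_0=D_0^TA_0^{-1}D_0$ is nonsingular.

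**Condition 5.** There is a sequence $\alpha_n$ with $\alpha_n/a_n^{2/5}\to\infty$ such that
$$
\sup_{\theta\in\mathcal P_0}|f_{W_n}(w\mid\theta)-\phi(w)|\le C\alpha_n^{-1}r_{\max}(w).
$$
Here $r_{\max}(w)=\bar r(\|w\|_{\Lambda'}^2)$ is a density, with $\Lambda'$ positive definite and $\bar r:[0,\infty)\to[0,\infty)$ nonincreasing.

**Condition 6.** The density $r_{\max}$ has light tails. So does $f_{W_n}(\cdot\mid\theta)$, uniformly in $n$ and $\theta\notin\mathcal P_0$. The matrix $A(\theta)$ is bounded on $\mathcal P$.

By Condition 5, $T_{\rm obs}=a_nA_0^{-1/2}\{s_{\rm obs}-s(\theta_0)\}$ converges in distribution to a standard normal vector $Z\in\mathbb R^d$. As in the original theorem, we suppose that $c_\infty=\lim a_n\varepsilon_n$ exists in $[0,\infty]$. The scale of the posterior is $\sigma_n=a_n^{-1}$ if $c_\infty<\infty$, and $\sigma_n=\varepsilon_n$ otherwise.

The original proof uses two further properties without listing them. First, it uses bounded second derivatives of $s$ and $h$. We need less, and only when $c_\infty=\infty$:

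$$
\|Ds(\theta)-Ds(\theta_0)\|+\|Dh(\theta)-Dh(\theta_0)\|=O(\|\theta-\theta_0\|^{2/3}),\qquad\theta\to\theta_0. \tag{2}
$$

Second, it converts tail bounds on $f_{W_n}$ into bounds on $f_n$, which presumes that $A(\theta)$ does not degenerate. We need this only for the maximum likelihood estimator:

$$
\inf_{\theta\in\mathcal P}\det A(\theta)>0. \tag{3}
$$

Section 5 shows that the corresponding conclusions are false if (2) or (3) is dropped.

## 3. Posterior Mean Asymptotics

Let $H=Dh(\theta_0)^T$ be the Jacobian of $h$ at $\theta_0$. The limit involves two weighted least squares matrices, both left inverses of $D_0$:

$$
M=I_0^{-1}D_0^TA_0^{-1},\qquad M_\Lambda=(D_0^T\Lambda D_0)^{-1}D_0^T\Lambda .
$$

For $0\le c<\infty$ and $z\in\mathbb R^d$, let $E_{c,z}$ denote expectation under the density of $(t,v)\in\mathbb R^p\times\mathbb R^d$ proportional to $K(v)\phi(w)$, where $w$ is determined by

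$$
D_0t=cv+A_0^{1/2}(z-w). \tag{4}
$$

Define

$$
R(c,z)=cM\,E_{c,z}(v)\quad(c<\infty),\qquad R(\infty,z)=(M_\Lambda-M)A_0^{1/2}z. \tag{5}
$$

**Theorem 1** (Li & Fearnhead, 2018, Theorem 1). *Assume Conditions 1–6.*

*(i) Let $h_s$ be $E\{h(\theta)\mid s_{\rm obs}\}$ or, under (3), $h(\hat\theta)$, where $\hat\theta=\hat\theta(s_{\rm obs})$ maximizes $f_n(s_{\rm obs}\mid\theta)$ over $\mathcal P$. Then $a_n\{h_s-h(\theta_0)\}\to N(0,HI_0^{-1}H^T)$ in distribution.*

*(ii) Let $\varepsilon_n=o(a_n^{-3/5})$, and assume (2) if $c_\infty=\infty$. Then, in distribution,*
$$
a_n\{h_{\rm ABC}-h(\theta_0)\}\to H\{MA_0^{1/2}Z+R(c_\infty,Z)\}.
$$
*The vector $R(c_\infty,Z)$ has mean zero and finite variance, and is independent of $MA_0^{1/2}Z\sim N(0,I_0^{-1})$. Hence the variance of their sum is at least $I_0^{-1}$. Moreover, $R(c_\infty,Z)=0$ if $\varepsilon_n=o(a_n^{-1})$, if $d=p$, or if the covariance matrix of $K$ is proportional to $A_0$.*

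Li and Fearnhead write $I(\theta_0)^{-1/2}Z$ for the normal term. They define the remainder as the weak limit of $R(a_n\varepsilon_n,T_{\rm obs})$, which agrees with (5); see the end of Section 7.3. The independence in part (ii) is an addition to their statement, and it replaces their appeal to the Cramér–Rao bound.

The last two cases in which the remainder vanishes have the same cause, namely $M=M_\Lambda$. The kernel and the noise then lead to the same least squares estimator.

## 4. Asymptotic Properties of Importance Sampling

### 4.1. Monte Carlo Error

Take $h$ to be scalar; a vector can be treated one coordinate at a time. The importance sampler draws $N$ parameters from a density $q_n$ and simulates a summary $S_n$ for each one that lies in $\mathcal P$. It accepts the parameter with probability $K\{(S_n-s_{\rm obs})/\varepsilon_n\}$ and gives it weight $\pi/q_n$. Li and Fearnhead measure its performance by the acceptance probability and the importance sampling variance,

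$$
p_{\rm acc}=\varepsilon_n^d\int q_nL_n,\qquad
\Sigma_{{\rm IS},n}=\frac{\int q_nL_n}{(\int\pi L_n)^2}\int(h-h_{\rm ABC})^2\,\frac{\pi^2}{q_n}\,L_n, \tag{6}
$$

where the integrals are over $\mathcal P$. Let $V$ and $V_{\rm ABC}$ be the variances of the limits in parts (i) and (ii) of Theorem 1. Their efficiency criterion, relative to maximum likelihood based on the summary, is the large-$n$ behaviour of

$$
{\rm AE}_n=\frac{a_n^{-2}V}{a_n^{-2}V_{\rm ABC}+\Sigma_{{\rm IS},n}/(Np_{\rm acc})}.
$$

### 4.2. Efficient Proposal Distributions

Consider the mixture
$$
q_n(\theta)=\beta\pi(\theta)+(1-\beta)\sigma_n^{-p}q\{(\theta-\mu_n)/\sigma_n\},
$$
where $\beta\in(0,1)$ and $\mu_n-\theta_0=O_p(\sigma_n)$. Any fixed scale matrix is absorbed into the density $q$, which must have heavy enough tails.

**Condition 7.** The following hold.

(i) For every $b>0$, $\sup_{\|u\|\le b}\sup_tq(t)/q(t+u)<\infty$.

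(ii) For some $\gamma\in(0,1)$ and every $\lambda>0$, $\sup_t\bar K(\lambda^2\|t\|^2)^\gamma/q(t)<\infty$.

(iii) We have $\sup_t\bar r(\kappa^2\|t\|^2)/q(t)<\infty$ for some $\kappa>0$ such that $\kappa\|t\|<\|A_0^{-1/2}D_0t\|_{\Lambda'}$ for all $t\ne0$.

This is Condition 7 of Li & Fearnhead (2018) as their proof uses it. Their requirement that $q$ dominate a normal density follows from (i). Their version of $\kappa$ contains a factor $m_2$, which is printed as a lower bound for $A_0$ but serves in the proof as a lower bound for $A_0^{-1/2}$, with $r_{\max}$ treated as spherical. Section 5.3 shows that the printed version is insufficient.

**Theorem 2** (Li & Fearnhead, 2018, Theorem 3). *Assume Conditions 1–7 and $0<\varepsilon_n=o(a_n^{-3/5})$. Then $p_{\rm acc}=\Theta_p(\varepsilon_n^d\sigma_n^{-d})$ and $\Sigma_{{\rm IS},n}=O_p(\sigma_n^2)$. If $0<c_\infty<\infty$, then ${\rm AE}_n=\Theta_p(1)$. If also $d=p$, then ${\rm AE}_n=1-k_n/(N+k_n)$, where $k_n=O_p(1)$ does not depend on $N$.*

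The original statement calls $k_n$ a constant. We read this as constant in $N$, since $k_n$ depends on $(\mu_n-\theta_0)/\sigma_n$, which is not assumed to converge.

## 5. Examples

In each example $p=1$, $\theta_0=0$, the prior is standard normal, and Conditions 1–6 hold.

### 5.1. An Estimand with a Rough Derivative

Let $S_n\sim N(\theta,a_n^{-2})$, $K(v)=e^{-v^2/2}$ and $h(\theta)=\theta+|\theta|^{1+\eta}$, where $0<\eta<2/3$. Take $\varepsilon_n=a_n^{-b}$ with $3/5<b<1/(1+\eta)$. Then $\pi_{\rm ABC}$ is normal, with mean $O_p(a_n^{-1})$ and variance $\varepsilon_n^2\{1+o(1)\}$. Hence $a_nh_{\rm ABC}=\Theta_p(a_n\varepsilon_n^{1+\eta})$, which diverges. So (2) cannot be dropped, and its exponent cannot be lowered.

### 5.2. A Degenerating Covariance Matrix

Let $d=2$ and $S_n\sim N\{s(\theta),a_n^{-2}A(\theta)\}$. For $|\theta|<1$, let $s(\theta)=(\theta,0)^T$ and let $A(\theta)$ be the identity. Otherwise let $s(\theta)=(1,\sin\theta)^T$ and $A(\theta)={\rm diag}(1,\theta^{-2})$. With probability tending to one, there are arbitrarily large $\theta$ for which $\sin\theta$ equals the second coordinate of $s_{\rm obs}$. At these points the likelihood is proportional to $|\theta|$, so it has no maximizer. Thus (3) cannot be dropped.

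### 5.3. A Proposal with Tails That Are Too Light

Let $h(\theta)=\theta$ and $S_n=2(\theta+W_n/a_n)$, where $W_n$ has density $(1-a_n^{-1/2})\phi+a_n^{-1/2}r_{\max}$ and $r_{\max}(w)=e^{-|w|}/2$. Use the uniform kernel, $\varepsilon_n=a_n^{-1}$ and $\mu_n=0$. The printed form of Condition 7 allows any $\kappa<D_0A_0=8$, and so admits $q(t)\propto e^{-3|t|}$.

Consider the set $|a_n\theta-(\log a_n)/3|\le1$. Its posterior probability is $\Theta_p(a_n^{-5/6})$, and $\pi/q_n$ is of order one on it. Also $\int q_nL_n/\int\pi L_n=\Theta_p(a_n)$. By (6), $a_n^2\Sigma_{{\rm IS},n}$ grows at least as fast as $a_n^{1/6}$.

## 6. Discussion

The proof shows where the exponent $3/5$ comes from. When $c_\infty=\infty$, the two errors that restrict the bandwidth are $a_n\varepsilon_n^{5/3}$, from (2), and $a_n\varepsilon_n/\alpha_n$, from Condition 5. If $Ds$ and $Dh$ are Lipschitz, the same steps replace the first by $a_n\varepsilon_n^2$. If also $\alpha_n\ge a_n^{1/2}$, Theorem 1 therefore holds for $\varepsilon_n=o(a_n^{-1/2})$. This is the range that Frazier et al. (2018) obtained for the uniform kernel.

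# Supplementary Material

## 7. Proof of Results from Section 3

### 7.1. Overview and Notation

We first restrict the prior to a small ball. We then write the posterior in terms of the rescaled parameter $t$, the rescaled discrepancy $v$ and the simulation noise $w$, and pass to the limit.

Fix an open ball $B$ centred at $\theta_0$, with closure in $\mathcal P_0$. Take it small enough that, on $B$, $\pi$ is bounded away from zero and $\|\theta-\theta_0\|\le C\|s(\theta)-s(\theta_0)\|$. This is possible because $D_0$ has rank $p$. Let $\tilde\pi=\chi\pi$, where $\chi$ is a smooth function with values in $[0,1]$ that has compact support in $B$ and equals one near $\theta_0$.

In local calculations we replace $T_{\rm obs}$ by a deterministic sequence $z_n\to z$. Constants may depend on $\sup_n\|z_n\|$, and inequalities are asserted for large $n$. This suffices by the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11): if $g_n(z_n)\to g(z)$ whenever $z_n\to z$, then $g_n(T_{\rm obs})\to g(Z)$ in distribution. Similarly, if $g_n(z_n)=O(1)$ along every convergent sequence, then $g_n(T_{\rm obs})=O_p(1)$ by compactness and tightness.

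Put $\theta=\theta_0+\sigma_nt\in B$. Writing a simulated summary both as $s_{\rm obs}+\varepsilon_nv$ and as $s(\theta)+a_n^{-1}A(\theta)^{1/2}w$ gives

$$
s(\theta)-s(\theta_0)=\varepsilon_nv+a_n^{-1}\{A_0^{1/2}z_n-A(\theta)^{1/2}w\}. \tag{7}
$$

We take two of the three variables as free and determine the third from (7):

- If $c_\infty<\infty$, the free variables are $(t,v)$, and $d\xi=\{\det A(\theta)\}^{-1/2}dt\,dv$.
- If $c_\infty=\infty$, the free variables are $(t,w)$, and $d\xi=dt\,dw$.

Integrals against $d\xi$ are restricted to $\theta\in B$. For a function $F$ of these variables, define
$$
\nu_n(F)=\int F\,\tilde\pi(\theta)K(v)f_{W_n}(w\mid\theta)\,d\xi,\qquad E_n(F)=\nu_n(F)/\nu_n(1).
$$
In both cases a change of variables in (1) gives

$$
\int F(\theta)\tilde\pi(\theta)L_n(\theta)\,d\theta=\sigma_n^{p-d}\nu_n(F). \tag{8}
$$

One bound controls all the local integrals. Call a function *rapidly decreasing* if it is bounded and is $O(\|x\|^{-m})$ for every $m$. Examples are $K$, $\phi$, $r_{\max}$ and their positive powers. So is $f_{W_n}(\cdot\mid\theta)$, uniformly in $n$ and $\theta\in B$.

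Let $\rho=1+\|t\|+\|v\|+\|w\|$. Both $\varepsilon_n$ and $a_n^{-1}$ are $O(\sigma_n)$, so (7) and the choice of $B$ give $\|t\|\le C(1+\|v\|+\|w\|)$. Hence $\rho\le C(1+\|v\|)(1+\|w\|)$. For nonnegative rapidly decreasing $g_1,g_2$ and every $m$, it follows that

$$
g_1(v)g_2(w)\le C_m\rho^{-m},\qquad\int\rho^mg_1(v)g_2(w)\,d\xi=O(1). \tag{9}
$$

The second statement follows from the first because $\rho^{-(p+d+1)}$ is bounded by a fixed integrable function of the free variables.

### 7.2. Proof of Theorem 1

We use four lemmas, proved in Section 7.3 under Conditions 1–6 with $0\le\varepsilon_n=o(a_n^{-3/5})$. The first removes parameters away from $\theta_0$.

**Lemma 1.** *Let $U$ be a neighbourhood of $\theta_0$, and let $u_n\ge0$ be nonrandom functions with $\int u_n=O(1)$. Then $\int_{\mathcal P\setminus U}u_nL_n=O_p(a_n^{-m})$ for every $m$.*

The second gives the first-order limit.

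**Lemma 2.** *Suppose that $\|F_n\|\le C\rho^m$ for some $m$, and that $F_n\to F$ at each value of the free variables. Then $\nu_n(1)$ has a finite positive limit. If $c_\infty<\infty$, then $E_n(F_n)\to E_{c_\infty,z}(F)$. If $c_\infty=\infty$, then $E_n(F_n)$ tends to the mean of $F$ under the density proportional to $K(D_0t)\phi(w)$.*

The third supplies the extra precision needed for large bandwidths.

**Lemma 3.** *If $c_\infty=\infty$ and (2) holds, then $M_\Lambda E_n(v)=O(\varepsilon_n^{2/3}+\alpha_n^{-1})$.*

The last concerns only the limiting model.

**Lemma 4.** *For $c<\infty$, $E_{c,z}(t)=MA_0^{1/2}z+R(c,z)$. For every $c\in[0,\infty]$, $R(c,Z)$ has mean zero and finite variance, and is independent of $MA_0^{1/2}Z$. It vanishes if $c=0$ or $M=M_\Lambda$.*

*Proof of Theorem 1.* We begin with part (ii). Put $\Delta_n=a_n\{h(\theta)-h(\theta_0)\}$. By (8), and Lemma 1 with $u_n=(1+\|h\|)\pi$,

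$$
a_n\{h_{\rm ABC}-h(\theta_0)\}=\frac{\nu_n(\Delta_n)+o_p(1)}{\nu_n(1)+o_p(1)}, \tag{10}
$$

where $\nu_n$ is evaluated at $z_n=T_{\rm obs}$. Lemma 2 gives $\nu_n(1)=\Theta_p(1)$. It is therefore enough to show that $E_n(\Delta_n)\to H\{MA_0^{1/2}z+R(c_\infty,z)\}$ whenever $z_n\to z$.

If $c_\infty<\infty$, then $\|\Delta_n\|\le C\|t\|$ and $\Delta_n\to Ht$. Lemmas 2 and 4 give the required limit.

If $c_\infty=\infty$, then (2) and $M_\Lambda D_0t=t$ give
$$
h(\theta)-h(\theta_0)=HM_\Lambda\{s(\theta)-s(\theta_0)\}+O(\varepsilon_n^{5/3}\rho^2),\qquad\theta\in B.
$$
Substituting (7), taking expectations and using (9), we obtain
$$
E_n(\Delta_n)=HM_\Lambda\big[A_0^{1/2}z_n-E_n\{A(\theta)^{1/2}w\}+a_n\varepsilon_nE_n(v)\big]+O(a_n\varepsilon_n^{5/3}).
$$
By Lemma 2, $E_n\{A(\theta)^{1/2}w\}\to0$, since $w$ is standard normal in the limit. By Lemma 3, the term involving $E_n(v)$ is $O(a_n\varepsilon_n^{5/3}+a_n\varepsilon_n/\alpha_n)$. These errors vanish because $\varepsilon_n=o(a_n^{-3/5})$ and $\alpha_n/a_n^{2/5}\to\infty$. Thus $E_n(\Delta_n)\to HM_\Lambda A_0^{1/2}z$, which is the required limit by (5).

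The properties of $R$ follow from Lemma 4. If $\varepsilon_n=o(a_n^{-1})$, then $c_\infty=0$. If $d=p$, then $M=M_\Lambda=D_0^{-1}$. By spherical symmetry the covariance matrix of $K$ is a positive multiple of $\Lambda^{-1}$, so $M=M_\Lambda$ also when that matrix is proportional to $A_0$.

For part (i), the posterior mean given the summary is the case $\varepsilon_n=0$ of the argument above. For the maximum likelihood estimator, let $\theta=\theta_0+t/a_n$ range over all of $\mathcal P$, and put
$$
\ell_n(t)=a_n^{-d}f_n(s_{\rm obs}\mid\theta)=\{\det A(\theta)\}^{-1/2}f_{W_n}(w\mid\theta),
$$
where $w$ solves (7) with $v=0$. If $t_n\to t$, Condition 5 gives
$$
\ell_n(t_n)\to(\det A_0)^{-1/2}\phi(z-A_0^{-1/2}D_0t).
$$
This limit is positive and has the unique maximizer $t^*=MA_0^{1/2}z$.

If instead $\|t_n\|\to\infty$, then $a_n\|s(\theta)-s(\theta_0)\|\to\infty$, by the choice of $B$ and Condition 4. As $A$ is bounded, $\|w\|\to\infty$, and so $\ell_n(t_n)\to0$ by (3) and Conditions 5 and 6.

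Now $\hat t_n=a_n(\hat\theta-\theta_0)$ satisfies $\ell_n(\hat t_n)\ge\ell_n(t^*)$. It is therefore bounded, and its only possible limit point is $t^*$. Hence $a_n\{h(\hat\theta)-h(\theta_0)\}\to HMA_0^{1/2}z$, which proves part (i). ∎

### 7.3. Proof of Lemmas

*Proof of Lemma 1.* Choose $\eta>0$ with $\|s(\theta)-s(\theta_0)\|>3\eta$ outside $U$. Let $\Omega_n$ be the event $\|s_{\rm obs}-s(\theta_0)\|\le\eta$, whose probability tends to one. Let $X$ have density $K/\int K$ and be independent of $S_n$.

As a function of $s_{\rm obs}$, $L_n(\theta)/\int K$ is the density of $S_n-\varepsilon_nX$. The density of $s_{\rm obs}$ itself is at most $Ca_n^d$, by Condition 5. So, for $\theta\notin U$,
$$
\begin{aligned}
E\{L_n(\theta)1_{\Omega_n}\}&\le Ca_n^d\,{\rm pr}_\theta\{\|S_n-\varepsilon_nX-s(\theta_0)\|\le\eta\}\\
&\le Ca_n^d\big[{\rm pr}_\theta\{\|S_n-s(\theta)\|>\eta\}+{\rm pr}(\varepsilon_n\|X\|>\eta)\big].
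\end{aligned}
$$
The first event in the last line forces $\|W_n\|>a_n/C$, because $A$ is bounded. The second forces $\|X\|>a_n^{3/5}/C$. By Conditions 2, 5 and 6, both probabilities decrease faster than any power of $a_n$, uniformly in $\theta$. Integrate against $u_n$ and apply Markov's inequality. ∎

*Proof of Lemma 2.* Fix the free variables. Then $\theta\to\theta_0$, so $\tilde\pi(\theta)\to\pi(\theta_0)$ and $A(\theta)\to A_0$.

If $c_\infty<\infty$, multiplying (7) by $a_n$ shows that $w$ tends to the solution of (4) with $c=c_\infty$. If $c_\infty=\infty$, dividing (7) by $\varepsilon_n$ shows that $v\to D_0t$. In that case $K(v)\to K(D_0t)$ for almost every $t$, because the monotone function $\bar K$ has only countably many jumps.

In both cases $f_{W_n}\to\phi$ uniformly, by Condition 5, and (9) justifies dominated convergence in $\nu_n(F_n)$ and $\nu_n(1)$. The limit of $\nu_n(1)$ is positive because $K$ is positive near the origin. ∎

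*Proof of Lemma 3.* Define the rapidly decreasing Lipschitz function
$$
G(v)=\frac12\int_{\|v\|_\Lambda^2}^\infty\bar K(u)\,du .
$$
Fix $w$. By (7), $v$ is a $C^1$ function of $t$, with Jacobian $J=Ds(\theta)+a_n^{-1}D_\theta\{A(\theta)^{1/2}w\}$. From (2) and $a_n^{-1}\le\varepsilon_n\le1$ we have $\|J-D_0\|\le C\varepsilon_n^{2/3}\rho$.

The gradient of $G(v)$ with respect to $t$ is $-J^T\Lambda vK(v)$ almost everywhere, even if $\bar K$ has jumps. Indeed, at critical points of $t\mapsto\|v\|_\Lambda^2$ both expressions vanish. Elsewhere the level sets of this map are null, so its countably many values at which $\bar K$ jumps can be ignored.

The function $t\mapsto\tilde\pi(\theta)G(v)$ is Lipschitz with compact support, so its gradient integrates to zero:

$$
\int\tilde\pi(\theta)J^T\Lambda vK(v)\,dt=\varepsilon_n\int D\tilde\pi(\theta)G(v)\,dt. \tag{11}
$$

Multiplying (11) by $\phi(w)$ and integrating over $w$ gives
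$$
\begin{aligned}
D_0^T\Lambda\,\nu_n(v)={}&\varepsilon_n\int D\tilde\pi(\theta)G(v)\phi(w)\,d\xi+\int\tilde\pi(\theta)(D_0-J)^T\Lambda vK(v)\phi(w)\,d\xi\\
&+\int\tilde\pi(\theta)D_0^T\Lambda vK(v)\{f_{W_n}(w\mid\theta)-\phi(w)\}\,d\xi .
\end{aligned}
$$
By (9) and Condition 5, the three terms are $O(\varepsilon_n)$, $O(\varepsilon_n^{2/3})$ and $O(\alpha_n^{-1})$. Multiply by $(D_0^T\Lambda D_0)^{-1}/\nu_n(1)$ to finish. ∎

*Proof of Lemma 4.* Let $Q$ be positive definite, let $g(x)$ be a rapidly decreasing function that depends only on $\|x\|_Q$, and let $x=b+D_0t$. Then $\int D_0^TQx\,g(x)\,dt=0$. To see this, translate $t$ so that $D_0^TQb=0$, which makes the integrand odd.

For $c<\infty$, apply this fact to (4) twice. First fix $v$, and take $x=-A_0^{1/2}w$ and $Q=A_0^{-1}$. Then, if $c>0$, use $(t,w)$ as coordinates, fix $w$, and take $x=cv$ and $Q=\Lambda$. The results are
$$
MA_0^{1/2}E_{c,z}(w)=0,\qquad cM_\Lambda E_{c,z}(v)=0.
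$$
The second equation and (5) show that $R$ vanishes if $c=0$ or $M=M_\Lambda$. Taking expectations in (4) and multiplying by $M$, and then by $M_\Lambda$, gives

$$
E_{c,z}(t)=MA_0^{1/2}z+R(c,z)=M_\Lambda A_0^{1/2}\{z-E_{c,z}(w)\}. \tag{12}
$$

Next, Jensen's inequality gives
$$
\exp\{\|E_{c,z}(w)\|^2/4\}\le\frac{\iint K(v)e^{-\|w\|^2/4}\,dt\,dv}{\iint K(v)e^{-\|w\|^2/2}\,dt\,dv}\le Ce^{\|z\|^2}.
$$
For the numerator we used that $\int e^{-\|w\|^2/4}dt$ is bounded uniformly in $v$ and $z$. For the denominator we used $\|w\|^2/2\le\|z\|^2+\|w-z\|^2$, where $w-z$ does not depend on $z$. By (12), $\|R(c,z)\|\le C(1+\|z\|)$. This bound is immediate for $c=\infty$, so $R(c,Z)$ always has finite variance. Its mean is zero because reversing the signs of all variables gives $R(c,-z)=-R(c,z)$.

Finally, $R(c,z)$ is unchanged when $A_0^{-1/2}D_0u$ is added to $z$, for any $u\in\mathbb R^p$. For $c<\infty$ this change only translates $t$ in (4), and for $c=\infty$ we have $(M_\Lambda-M)D_0=0$. So $R(c,Z)$ depends only on the component of $Z$ orthogonal to the columns of $A_0^{-1/2}D_0$. That component is independent of $MA_0^{1/2}Z=I_0^{-1}D_0^TA_0^{-1/2}Z$. ∎

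To match (5) with the original definition of the remainder, let $c_n\to c$ and $z_n\to z$, with each $c_n$ finite. If $c<\infty$, then $R(c_n,z_n)\to R(c,z)$ by dominated convergence. If $c=\infty$, the argument of Lemma 2 in the variables $(t/c_n,w)$ gives $E_{c_n,z_n}(w)\to0$, and (12) yields the same conclusion. Hence $R(c_\infty,Z)$ is the weak limit of $R(a_n\varepsilon_n,T_{\rm obs})$.

## 8. Proof of Results from Section 4

*Proof of Theorem 2.* Condition 7(i) has three consequences. Averaging it over $\|u\|\le1$ shows that $q$ is bounded. Iterating it gives $q(t)\ge C^{-1}e^{-C\|t\|}$. It also shows that replacing $\mu_n$ by $\theta_0$ changes both quantities in (6) by factors that are $\Theta_p(1)$. We may therefore take $\mu_n=\theta_0$, so that $q_n$ is nonrandom.

Let $\omega_n=\sigma_n^{-p}\pi/q_n$. On $B$,
$$
1/\omega_n=\beta\sigma_n^p+(1-\beta)q(t)/\pi(\theta),
$$
which is bounded and has a positive limit for each $t$. Thus (8) and Lemmas 1 and 2 give
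$$
\int q_nL_n=\sigma_n^{-d}\{\nu_n(1/\omega_n)+o_p(1)\}=\Theta_p(\sigma_n^{-d}),\qquad\int\pi L_n=\Theta_p(\sigma_n^{p-d}).
$$
The first of these proves the claim about $p_{\rm acc}$.

On $B$ we have $|h(\theta)-h(\theta_0)|\le C\sigma_n\rho$, so $h_{\rm ABC}-h(\theta_0)=O_p(\sigma_n)$ by (9) and (10). Since $\pi/q_n\le1/\beta$, Lemma 1 removes the part of (6) away from $\theta_0$, leaving
$$
\Sigma_{{\rm IS},n}=O_p(\sigma_n^2)\{1+\nu_n(\rho^2\omega_n)\}.
$$
It remains to show that $\nu_n(\rho^2\omega_n)=O(1)$ whenever $z_n\to z$. We claim that, if $B$ is small enough, then for every $m$

$$
K(v)f_{W_n}(w\mid\theta)/q(t)\le C_m\rho^{-m}+C\alpha_n^{-1}. \tag{13}
$$

Fix a small $\lambda>0$ and a large $t_0$, and consider three cases.

1. If $\|t\|\le t_0$, then $1/q(t)$ is bounded, and (9) applies.

2. If $\|v\|_\Lambda\ge\lambda\|t\|$, then $K(v)/q(t)\le CK(v)^{1-\gamma}$ by Condition 7(ii), and (9) applies again.

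3. Otherwise, write (7) as
$$
-\frac{w}{a_n\sigma_n}=A(\theta)^{-1/2}\left\{\frac{s(\theta)-s(\theta_0)}{\sigma_n}-\frac{\varepsilon_n}{\sigma_n}v-\frac{A_0^{1/2}z_n}{a_n\sigma_n}\right\}.
$$
By taking $B$ and $\lambda$ small and $t_0$ large, we make the right side differ from $A_0^{-1/2}D_0t$ by an arbitrarily small multiple of $\|t\|$. Since $a_n\sigma_n\ge1$, we obtain $\|w\|_{\Lambda'}\ge\kappa\|t\|$. Then $r_{\max}(w)\le Cq(t)$ by Condition 7(iii), and $\phi(w)^{1/2}\le Cq(t)$ by the exponential lower bound on $q$. By Condition 5, the left side of (13) is at most $CK(v)\phi(w)^{1/2}+C\alpha_n^{-1}$, and (9) bounds the first term.

This proves (13). Now put $\tau=2/\{5(p+d+2)\}$ and split $\nu_n(\rho^2\omega_n)$ at $\rho=a_n^\tau$. Where $\rho\le a_n^\tau$, use $\omega_n\le C/q(t)$ and (13). This region has $\xi$-measure $O(a_n^{\tau(p+d)})$, so it contributes $O(1+\alpha_n^{-1}a_n^{2/5})=O(1)$. Where $\rho>a_n^\tau$, we have $\omega_n\le\sigma_n^{-p}/\beta\le C\rho^{p/\tau}$, so the contribution is $O(1)$ by (9). Hence $\Sigma_{{\rm IS},n}=O_p(\sigma_n^2)$.

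Return to the original $\mu_n$, and suppose that $0<c_\infty<\infty$. Then $k_n=a_n^2\Sigma_{{\rm IS},n}/(Vp_{\rm acc})$ is $O_p(1)$ and does not depend on $N$. Theorem 1 gives $0<V\le V_{\rm ABC}<\infty$, so
$$
{\rm AE}_n=(V_{\rm ABC}/V+k_n/N)^{-1}=\Theta_p(1).
$$
When $d=p$ we have $V_{\rm ABC}=V$, and so ${\rm AE}_n=1-k_n/(N+k_n)$. ∎
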